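\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\eps}{\epsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hU}{\hat U}
\newcommand{\hV}{\hat V}
\newcommand{\ti}{{2\to\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\title{Sharp Minimax Rates for Active Transfer Learning\\ in Missing Not-at-Random Matrix Completion}
\author{Claude}
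\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$d$ target matrix $Q$ must be estimated entrywise from one noisy submatrix. The rows and columns of the submatrix may be chosen using singular subspaces learned from a source matrix to accuracy $\eps$. Jalan, Jedra, Mazumdar, Mukherjee and Sarkar bounded the contribution of the source to the squared error by $d^2\eps^2\|Q\|_2^2$, and proved a lower bound that does not involve $\eps$. We determine the minimax risk jointly in the source error, noise, signal size, rank and sampling budgets. Our bounds match up to constants for budgets polynomial in $d$, and up to $O(\log d)$ for larger budgets. As $\eps$ grows, the source contribution (in units of $\|Q\|_2^2$) is first $d\eps^2$, then stays on a plateau, and finally becomes $\eps^2$. Sampling from a $G$-optimal design can miss this rate by a factor of $d$. We also find the exact logarithmic factor in the noise term, and improve the known bounds for passive sampling.
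\end{abstract}

\section{Introduction}

Biological assays often collect or lose data a whole row or column at a time. Low rank alone then says nothing about the unobserved rows and columns. Jalan, Jedra, Mazumdar, Mukherjee and Sarkar~\cite{jalan} proposed to handle this Missing Not-at-Random (MNAR) pattern by transfer learning. A source matrix $P$ supplies estimates of the singular subspaces of the target $Q\in\RR^{m\times n}$, and these guide the choice of $T_r$ rows and $T_c$ columns to measure.

Their main theorem concerns least squares on rows and columns drawn from (approximately) $G$-optimal designs. Let $d$ be the rank, $\sigma^2$ the noise variance, and $\eps$ the $\ti$ error of the estimated subspaces. If $T_r,T_c\ge 20d\log(m+n)$, then with probability $1-O((m+n)^{-2})$,
\begin{equation}\label{eq:old}
\|\hat Q-Q\|_{\max}^2\lesssim \frac{\sigma^2d^2\log(m+n)}{T_rT_c}+d^2\eps^2\|Q\|_2^2 .
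\end{equation}
Their minimax lower bound is $\sigma^2d^2/(T_rT_c)$. To our knowledge these are the best bounds available. They differ by a logarithm even for a perfect source, and they leave open how much an imperfect source must cost. We answer both questions.

\textbf{Contributions.}
\begin{itemize}
\item[(i)] We prove a \textbf{minimax lower bound that includes the source error} (Theorem~\ref{thm:lower}). Already at $\eps=0$ it gains a factor of up to $d\wedge\log(m+n)$ over~\cite{jalan}, and is then tight.
\item[(ii)] We \textbf{improve both terms and the hypothesis of~\eqref{eq:old}} for least squares (Theorem~\ref{thm:ls}). A deterministic design with budgets $2d$ suffices. The source term is multiplied by $O(1/d+\eps^2)$ in general, and by $O(1/m+1/n+\eps^2)$ for incoherent matrices.
\item[(iii)] With two further estimators we obtain the \textbf{minimax rate} (Theorem~\ref{thm:upper}, Corollary~\ref{cor:rate}), which $G$-optimal sampling does not attain (Proposition~\ref{prop:gopt}).
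\item[(iv)] For \textbf{passive sampling} we obtain a similar gain, and show that the incoherence factor in the noise term is necessary (Theorem~\ref{thm:passive}, Proposition~\ref{prop:passive}).
\end{itemize}

\paragraph{Setup.} The observation models are those of~\cite{jalan}. For a list $S=(i_s)$ of rows and a list $S'=(j_t)$ of columns, the data are
\[
Y_{st}=Q_{i_sj_t}+Z_{st},\qquad Z_{st}\ \text{i.i.d.}\ \mathcal N(0,\sigma^2),\quad\sigma>0 .
\]
\begin{itemize}
\item[\emph{(i)}] \emph{Active sampling.} The learner picks $S,S'$ before seeing $Y$, with $|S|\le T_r$ and $|S'|\le T_c$. Repetition and randomization are allowed.
\item[\emph{(ii)}] \emph{Passive sampling.} Each row enters $S$ with probability $p_r$ and each column enters $S'$ with probability $p_c$, all independently.
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:main} states the results and describes the estimators. Section~\ref{sec:related} reviews earlier work and the tools we borrow, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app}. We report no experiments.

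\subsection{Notation and Problem Setup}

Write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $e_i$ for the standard basis vectors, and $\cO^{m\times d}$ for the matrices with orthonormal columns. The norm $\|\cdot\|_2$ is Euclidean or spectral, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_\ti$ is the largest Euclidean row norm. The rows of $U,\hU,V,\hV$ are $u_i,\hat u_i,v_j,\hat v_j$, and $U_S$ consists of the rows of $U$ listed in $S$. The \emph{incoherence} of $U\in\cO^{m\times d}$ is $\mu_U=m\|U\|_\ti^2/d\in[1,m/d]$. Constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ are absolute unless stated otherwise. Throughout, $2\le d\le m\wedge n$.

\begin{defn}[Instances]\label{def:instance}
Let $\eps\ge0$ and $B>0$. An \emph{instance} consists of features $\hU\in\cO^{m\times d}$, $\hV\in\cO^{n\times d}$ and a target $Q=UMV^\top$, where $U\in\cO^{m\times d}$, $V\in\cO^{n\times d}$, $M\in\RR^{d\times d}$, and
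\[
\|U-\hU\|_\ti\le\eps,\qquad \|V-\hV\|_\ti\le\eps,\qquad \|Q\|_2=\|M\|_2\le B .
\]
\end{defn}

This is the Matrix Transfer Model of~\cite{jalan} under their Singular Subspace Recovery assumption, with $\eps=\eps_{\mathrm{SSR}}$. The rotations in that assumption are absorbed into $U,V$, and the distribution shift into $M$. As in that assumption, the source data enter only through $\hU,\hV$.

\begin{defn}[Minimax risk]
An \emph{active procedure} knows $\hU,\hV$ and the scalar parameters. It picks $S,S'$, observes $Y$, and outputs $\hat Q$. The minimax risk is
\[
\cR=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \EE\|\hat Q-Q\|_{\max}^2 .
\]
\end{defn}

Let $T=T_r\wedge T_c$ and $N=T_rT_c$. Our rates involve a normalized noise level $\nu$, two logarithmic factors $\ell$ and $L$, a plateau height $\tau$, and an exponent $\kappa$:
\begin{gather*}
\nu=\frac{\sigma^2d^2}{B^2N},\qquad \ell=\log\Big(d+\frac d\nu\Big),\qquad L=d\wedge\log(m+n)\wedge\ell,\\
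\tau=\frac dT+\sqrt{\nu\ell},\qquad d^{\kappa}=T\wedge\Big(d+\frac{\eps^2}{\nu}\Big).
\end{gather*}
For $T\ge d$ we have $1\le\kappa\le\log T/\log d$. For an amplification factor $a>0$, put
\[
\Phi(a)=1\wedge\big(\nu L+\eps^2+(a\eps^2\wedge\tau)\big).
\]

\section{Main Findings}\label{sec:main}

We begin with a limitation of $G$-optimal sampling. A distribution $\pi$ on $[m]$ is \emph{$G$-optimal} if it minimizes $\max_i\hat u_i^\top(\sum_l\pi_l\hat u_l\hat u_l^\top)^{-1}\hat u_i$.

\begin{prop}[Error of $G$-optimal sampling]\label{prop:gopt}
Let $m\ge2d$. Suppose a procedure samples rows only from the support of an exactly $G$-optimal design. Whatever its budgets and its estimator, there is an instance on which
$\EE\|\hat Q-Q\|_{\max}^2\gtrsim B^2(1\wedge d\eps^2)$.
\end{prop}

Theorem~\ref{thm:upper} gives $\cR\lesssim B^2\eps^2$ once the budgets are large enough. For $0<\eps^2\le1/d$, such a procedure is then suboptimal by a factor of order $d$.

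\subsection{Lower Bound for Active Sampling}

\begin{theorem}[Minimax lower bound with an inexact source]\label{thm:lower}
For all budgets, $\cR\gtrsim B^2(1\wedge\nu L)$. If $2d\le T\le(m\wedge n)/4$, then moreover
\[
\cR\gtrsim B^2\,\Phi\Big(\frac{d}{\kappa\,(\kappa\wedge\log d)}\Big).
\]
\end{theorem}

The upper limit on $T$ expresses the premise of the model, that most rows or most columns go unobserved.

The proof hides a spike of height $\gamma$ in one of $K$ rows whose features are nearly orthogonal. The difficulty is that the true features must remain \emph{orthonormal}. Ignoring factors of $\kappa$, we show that one plane rotation creates the spike while moving each row by only $O(\gamma/\sqrt d)$, provided $\gamma^2\lesssim d/K$. The spike escapes detection if $K\ge2T$, or if $\gamma^2\lesssim\nu K\log K/d$. Optimizing $K$ in these two cases gives the two summands of $\tau$.

\subsection{Estimation Framework}

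Two of our three estimators choose their samples by Fedorov's exchange method~\cite{fedorov}. Its guarantee below is known (\cite[Lemma 9]{madan}, \cite[Lemma 8]{fampa}); we include the short proof.

\begin{prop}[Exchange design]\label{prop:exchange}
Let $x_1,\dots,x_m$ span $\RR^D$ and let $b\ge D$ be an integer. With $\mathrm{poly}(m,b)$ arithmetic operations one can find indices $i_1,\dots,i_b$, possibly repeated, such that $W=\sum_sx_{i_s}x_{i_s}^\top$ is invertible and
$\max_i x_i^\top W^{-1}x_i\le 2D/(b-D+1)$.
\end{prop}

\paragraph{Least Squares Estimator.} This is the estimator of~\cite{jalan} on a different design.
\begin{enumerate}
\item Let $S$ and $S'$ be exchange designs of sizes $T_r$ and $T_c$ for the rows of $\hU$ and of $\hV$.
\item Output $\hat Q=\hU\hat\Theta\hV^\top$, where $\hat\Theta$ minimizes $\|Y-\hU_S\Theta\hV_{S'}^\top\|_F$.
\end{enumerate}

\begin{theorem}[Error bound for least squares]\label{thm:ls}
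Let $T\ge d$ and $\theta=\frac{T_rT_c}{(T_r-d+1)(T_c-d+1)}$, so that $\theta\le4$ when $T\ge2d$. For every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hat Q-Q\|_{\max}^2\le C\theta\bigg[\frac{\sigma^2d^2}{T_rT_c}\Big(\big(d\wedge\log(m+n)\big)+\log\frac1\delta\Big)
+d^2\eps^2\|Q\|_2^2\Big(\frac{\mu_U}{m}+\frac{\mu_V}{n}+\eps^2\Big)\bigg].
\]
\end{theorem}

One may always take $\eps\le2$, so the choice $\delta=(m+n)^{-2}$ recovers~\eqref{eq:old}. The last factor is at most $2/d+\eps^2$, with no incoherence assumption. The reason for the gain is that the error in $\hU$ is amplified only by the row design, and the error in $\hV$ only by the column design. Each of these lives in dimension $d$, whereas the regression as a whole has dimension $d^2$.

To reach the minimax rate we also use the fact that entries of low leverage are small. Define
\[
H_t=\{(i,j):\|\hat u_i\|_2^2\,\|\hat v_j\|_2^2\ge t\}.
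\]
\emph{Trimmed least squares} is the estimator above with all entries outside $H_\nu$ set to zero. The next estimator does not extrapolate at all, so it does not amplify the source error.

\paragraph{Leverage Averaging.}
\begin{enumerate}
\item Sample row $i$ exactly $\lfloor T_r\|\hat u_i\|_2^2/d\rfloor$ times, and column $j$ exactly $\lfloor T_c\|\hat v_j\|_2^2/d\rfloor$ times.
\item On $H_\tau$, output the mean of the observations of each entry. Elsewhere, output zero.
\end{enumerate}

The last estimator is needed only when $\kappa$ is large. It accepts more variance in return for less amplification, using Barvinok's tensor power argument~\cite{barvinok}.

\paragraph{Lifted Interpolation.} Suppose $\kappa\ge4$, and let $k=d\wedge\lfloor\kappa/4\rfloor$.
\begin{enumerate}
\item Let $S_0$ be an exchange design for the tensors $\hat u_i^{\otimes k}$, of size twice the dimension of their span. By linear programming, find $A$ with $A\hU_{S_0}=\hU$ whose rows have least $\ell_1$ norm. Define $S_0'$ and $A'$ from $\hV$ in the same way.
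\item Repeat $S_0$ and $S_0'$ as many times as the budgets allow. Average the repetitions into an $|S_0|\times|S_0'|$ matrix $\bar Y$, and output $A\bar YA'^\top$.
\end{enumerate}

\begin{theorem}[Minimax upper bound]\label{thm:upper}
If $T\ge2d$, then $\cR\lesssim B^2\Phi(d/\kappa)$. The bound is attained by trimmed least squares, leverage averaging, lifted interpolation or $\hat Q=0$, with the choice depending only on the scalar parameters.
\end{theorem}

Since $\Phi(a)/\Phi(a')\le1\vee(a/a')$, Theorems~\ref{thm:lower} and~\ref{thm:upper} combine to give our main result.

\begin{cor}[Minimax rate]\label{cor:rate}
Let $2d\le T\le(m\wedge n)/4$. Then
\[
\frac{B^2\Phi(d/\kappa)}{\kappa\wedge\log d}\lesssim\cR\lesssim B^2\Phi(d/\kappa).
\]
In particular, fix $c_0\ge1$. If $T\le d^{c_0}$, or if $\eps^2\le d^{c_0}\nu$, then $\kappa\le c_0+1$ and, with constants depending only on $c_0$,
\[
\cR\asymp B^2\min\Big\{1,\ \ \nu L+\eps^2+\min\Big(d\eps^2,\ \frac dT+\sqrt{\nu\ell}\Big)\Big\}.
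\]
\end{cor}

\begin{remark}[Three regimes]
For bounded $\kappa$, the source contributes $B^2$ times
\[
d\eps^2\ \text{ if }\eps^2\le\tau/d,\qquad \tau\ \text{ if }\tau/d\le\eps^2\le\tau,\qquad \eps^2\ \text{ if }\eps^2\ge\tau,
\]
up to constants and the trivial cap. In the middle regime a better source does not help, but more target data does.
\end{remark}

\begin{remark}[Exact source]
If $\eps=0$ and $T\ge2d$, then $\cR\asymp B^2(1\wedge\nu L)$, with no upper limit on $T$. For large $B$ this is $\sigma^2d^2(d\wedge\log(m+n))/(T_rT_c)$. So neither the upper nor the lower bound of~\cite{jalan} is tight in general.
\end{remark}

\subsection{Passive Sampling}

Our analysis of least squares also applies when the rows and columns are sampled at random.

\begin{theorem}[Error bound for passive sampling]\label{thm:passive}
Let $\delta\in(0,1)$. Suppose $p_rm\ge8\mu_{\hU}d\log(8d/\delta)$ and $p_cn\ge8\mu_{\hV}d\log(8d/\delta)$. With probability at least $1-\delta$, least squares satisfies
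\[
\|\hat Q-Q\|_{\max}^2\le C\mu_{\hU}\mu_{\hV}\bigg[\frac{\sigma^2d^2\big((d\wedge\log(m+n))+\log\frac1\delta\big)}{p_rp_cmn}
+d^2\eps^2\|Q\|_2^2\Big(\frac1m+\frac1n+\eps^2\Big)\bigg].
\]
\end{theorem}

When $\mu_{\hU}\asymp\mu_U$ and $\mu_{\hV}\asymp\mu_V$, this multiplies the source term in the passive bound of~\cite{jalan} by $1/m+1/n+\eps^2$.

\subsection{Lower Bound for Passive Sampling}

Jalan et al.\ ask whether their passive lower bound extends beyond constant incoherence. In the max norm, the full product of the two incoherences must be paid.

\begin{prop}[Dependence on incoherence]\label{prop:passive}
Let $2\le\mu\le m/d$, $2\le\mu'\le n/d$ and $p_r,p_c>0$. There are $U,V$ with $\mu_U\le\mu$ and $\mu_V\le\mu'$ for which the following holds. For every estimator, even one that knows $U$ and $V$, some $Q=UMV^\top$ of rank $d$ satisfies
\[
\PP\bigg[\|\hat Q-Q\|_{\max}^2\ge\frac{\mu\mu'\sigma^2d^2\log d}{16\,p_rp_cmn}\bigg]\ge\frac14 .
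\]
\end{prop}

Mean squared error behaves differently. If $\eps=0$ and the hypotheses of Theorem~\ref{thm:passive} hold, then on an event of masks of probability at least $1-\delta$, the conditional mean squared error of least squares is at most $4\sigma^2d^2/(p_rp_cmn)$. No incoherence factor appears (Appendix~\ref{app:passive}).

\section{Related Work}\label{sec:related}

\textbf{Matrix completion and transfer learning.} The closest work is~\cite{jalan}. We take from it the model, the least squares estimator, and the idea of designing rows and columns separately. Stojanovic, Jedra and Proutiere~\cite{stojanovic} sample by estimated leverage scores to obtain entrywise guarantees for coherent matrices through a CUR decomposition. Our leverage averaging uses the same scores but does not complete the matrix.

\textbf{Misspecified linear models.} In dimension $D$, least squares on a $G$-optimal design amplifies a uniform approximation error by $O(\sqrt D)$, as shown by Lattimore, Szepesv\'ari and Weisz~\cite{lsw}. They also note that the dimension can replace the logarithm from a union bound. Krieg, Pozharska, Ullrich and Ullrich~\cite{krieg} obtain amplification $O(\sqrt D)$ from $2D$ samples, and Maran and Szepesv\'ari~\cite{maran} study amplification under random designs. Applied with $D=d^2$, the $\sqrt D$ bound gives the source term of~\eqref{eq:old}. Hiding a spike among nearly orthogonal features is due to Du, Kakade, Wang and Yang~\cite{du}; see also~\cite{lsw}. Those lower bounds allow an arbitrary bounded perturbation of a linear model. Ours must preserve orthonormality, rank and spectral norm, and these constraints produce the plateau $\tau$.

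\textbf{Experimental design and convex geometry.} Proposition~\ref{prop:exchange} comes from~\cite{fedorov,madan,fampa}. The geometric step in lifted interpolation is Barvinok's approximation of symmetric convex bodies by polytopes~\cite{barvinok}. One of our two families of nearly orthogonal vectors uses graphs of polynomials over a finite field, as in DeVore~\cite{devore}.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined the cost of an inexact source in active MNAR matrix completion, up to constants for polynomial budgets and up to $\kappa\wedge\log d$ in general. The remaining factor comes from the coherence bound in Lemma~\ref{lem:frame}. It mirrors the classical gap between constructions of nearly orthogonal vectors and Alon's bound~\cite{alon}, and we do not close it.

Two other questions remain. Theorem~\ref{thm:upper} uses $\eps$ and $\sigma/B$, while Theorem~\ref{thm:ls} uses neither. Can the minimax rate be attained without knowing them? Also, our source error is worst case within a $\ti$ ball. A stochastic model for the source data may allow a smaller risk.

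\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

Dividing $Q$, $\sigma$ and $B$ by $B$ leaves $\nu$ unchanged. We therefore take $B=1$ in the proofs of Proposition~\ref{prop:gopt} and Theorems~\ref{thm:lower} and~\ref{thm:upper}.

Once $\hU,\hV$ and a procedure are fixed, the law of $(S,S')$ does not depend on $Q$. Let $\bar n_{ij}$ be the expected number of observations of entry $(i,j)$. In the active setting, $\sum_{ij}\bar n_{ij}\le N$. By the chain rule, the Kullback--Leibler divergence between the laws of the data under two matrices is
\[
\mathrm{KL}(Q,Q')=\frac1{2\sigma^2}\sum_{i,j}\bar n_{ij}(Q_{ij}-Q'_{ij})^2 .
\]

\begin{lemma}[Fano]\label{lem:fano}
Let $J\ge4$, and let $Q^1,\dots,Q^J$ be pairwise at least $\Delta$ apart in max norm. Suppose $\frac1J\sum_{k}\mathrm{KL}(Q^k,Q^0)\le\frac14\log J$ for some matrix $Q^0$. Then under some $Q^k$ with $k\ge1$, we have $\|\hat Q-Q^k\|_{\max}\ge\Delta/2$ with probability at least $1/4$.
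\end{lemma}
\begin{proof}
The average divergence bounds the mutual information between a uniform index and the data. By Fano's inequality, the test that selects the $Q^k$ nearest to $\hat Q$ errs with probability at least $1-(\frac14\log J+\log2)/\log J\ge\frac14$.
\end{proof}

In all active lower bounds we take $V=\hV=[e_1,\dots,e_d]$. Given $\hU$, call $w\in\RR^m$ \emph{reachable} if $w\in\range(U)$ for some $U\in\cO^{m\times d}$ with $\|U-\hU\|_\ti\le\eps$. If $w$ is reachable, $\|w\|_2\le1$ and $j\le d$, then $Q=we_j^\top$ is the target of an instance.

\begin{lemma}[Creating a spike by rotation]\label{lem:rotate}
Let $f\in\range(\hU)$ be a unit vector with $f_k=0$. Then $f+\gamma e_k$ is reachable in each of the following cases.
\begin{itemize}
\item[(a)] $|\gamma|\le\eps$.
\item[(b)] $\range(\hU)$ contains $e_k+h$, where $h_k=0$, the supports of $h$ and $f$ are disjoint, and
\[
|\gamma|\,\|h\|_2\le1,\qquad \sqrt2\,|\gamma|\,\big(\|h\|_\infty\vee\|h\|_2\|f\|_\infty\big)\le\eps .
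\]
\end{itemize}
\end{lemma}
\begin{proof}
We take $U=O\hU$ with $O$ orthogonal. Then $U\in\cO^{m\times d}$ and $\|U-\hU\|_\ti\le\|O-I\|_\ti$. Suppose $O$ rotates the plane of two orthonormal vectors $f,z$ by an angle $\pm\phi$ and fixes its orthogonal complement. On that plane, $O-I$ is $2|\sin(\phi/2)|$ times an isometry. Hence row $i$ of $O-I$ has norm
\begin{equation}\label{eq:rot}
2|\sin(\phi/2)|\sqrt{f_i^2+z_i^2}.
\end{equation}

(a) Take $z=e_k$ and $\phi=\arctan\gamma$, oriented so that $Of$ is proportional to $f+\gamma e_k$. Then \eqref{eq:rot} is at most $|\phi|\le|\gamma|\le\eps$.

(b) If $h=0$, take $O=I$. Otherwise let $z=h/\|h\|_2$, and choose $|\phi|\le\pi/2$ with $\sin\phi=\gamma\|h\|_2$. Orient $O$ so that it sends $f\cos\phi+z\sin\phi$ to $f$. It fixes $e_k$, so
\[
O\big(f\cos\phi+\gamma(e_k+h)\big)=f+\gamma e_k .
\]
The vector in parentheses lies in $\range(\hU)$, so $f+\gamma e_k\in\range(U)$. Now $2|\sin(\phi/2)|=|\sin\phi|/\cos(\phi/2)\le\sqrt2|\gamma|\|h\|_2$, and $f,z$ have disjoint supports. So \eqref{eq:rot} is at most $\sqrt2|\gamma|\|h\|_2(\|f\|_\infty\vee\|z\|_\infty)\le\eps$.
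\end{proof}

\begin{lemma}[A missed row]\label{lem:miss}
Let $f$ be a unit vector with $f_k=0$, let $0\le\gamma\le1$, and suppose $f\pm\gamma e_k$ are both reachable. A procedure that omits row $k$ with probability at least $p$ has worst-case risk at least $p\gamma^2/2$.
\end{lemma}
\begin{proof}
The targets $2^{-1/2}(f\pm\gamma e_k)e_1^\top$ have norm at most $1$. They differ only at entry $(k,1)$, where they equal $\pm\gamma/\sqrt2$. Given that row $k$ is omitted, $\hat Q$ has the same law under both. The average of its two squared errors at that entry is at least $\gamma^2/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gopt}}

Let $r=d-1$. Define $X\in\RR^{m\times d}$ by its rows: $x_i=e_i$ for $i\le r$,
\[
x_d=\frac{e_1+\dots+e_r}{2\sqrt r},\qquad x_{d+1}=\dots=x_{d+r}=e_d,
\]
and all other rows zero. Put $\hU=X(X^\top X)^{-1/2}$. The $G$-criterion is invariant under invertible linear maps of the features, so we may compute it from $X$.

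The uniform design on rows $1,\dots,r,d+1$ has value $d$. Every standard basis vector is a row of $X$. So a design $\pi$ with $W=\sum_i\pi_ix_ix_i^\top$ has value at least $\tr(W^{-1})/d\ge d/\tr W$. An optimal design thus has $\sum_i\pi_i\|x_i\|_2^2=\tr W\ge1$. All rows have norm at most $1$ and $\|x_d\|_2=1/2$, which forces $\pi_d=0$.

The range of $\hU$ contains $f=r^{-1/2}\mathbf 1_{\{d+1,\dots,d+r\}}$. It also contains $e_d+h\in\RR^m$ with $h=2r^{-1/2}\mathbf 1_{[r]}$. Here $\|h\|_2=2$ and $\|h\|_\infty=\|h\|_2\|f\|_\infty=2/\sqrt r$. By Lemma~\ref{lem:rotate}(b), $f\pm\gamma e_d$ are reachable for $\gamma=\frac12\wedge\eps\sqrt{r/8}$. Lemma~\ref{lem:miss} with $p=1$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We need vectors whose inner products are small both uniformly and in mean square.

\begin{lemma}[Nearly orthogonal vectors]\label{lem:frame}
Let $K>r\ge1$ be integers. There are unit vectors $x_1,\dots,x_K\in\RR^r$ such that, for every $k$,
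\[
\sum_{l\ne k}\ip{x_k}{x_l}^2\le\frac{64K}r,\qquad
\max_{l\ne k}\ip{x_k}{x_l}^2\le\frac1r\min\bigg\{2\log(16K),\ \Big(\frac{34\log K}{\log(r+1)}\Big)^2\bigg\}.
\]
\end{lemma}
\begin{proof}
Suppose two independent draws from some distribution on unit vectors satisfy
\begin{equation}\label{eq:pair}
\EE\ip x{x'}^2\le8/r,\qquad \PP\big[|\ip x{x'}|>\alpha\big]\le1/(8K).
\end{equation}
Draw $2K$ vectors independently. Call a vector bad if its inner product with another exceeds $\alpha$ in absolute value, or if its squared inner products with the others sum to more than $64K/r$. Each event has probability at most $1/4$, by the union bound and Markov's inequality respectively. So in some outcome at least $K$ vectors are not bad, and we keep $K$ of them. It remains to obtain each of the two stated bounds on $\alpha^2$.

For the first, take $x$ uniform on $\{\pm r^{-1/2}\}^r$. The second moment is $1/r$, and Hoeffding's inequality gives \eqref{eq:pair} with $\alpha^2=2\log(16K)/r$.

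The second bound exceeds $1$ if $r<4$, so assume $r\ge4$. By Bertrand's postulate there is a prime $q\in(\sqrt r/2,\sqrt r]$. Let $s=\lceil\log(8K)/\log q\rceil$. Let $x\in\RR^{q^2}\subseteq\RR^r$ be $q^{-1/2}$ times the indicator of the graph of a uniformly random polynomial of degree at most $s$ over $\mathbb F_q$. Then $q\ip x{x'}$ counts the points where two such polynomials agree. It is a sum of $q$ pairwise independent Bernoulli$(1/q)$ variables, so $\EE\ip x{x'}^2\le2/q^2\le8/r$. It is at most $s$ unless the polynomials coincide, which has probability $q^{-s-1}\le1/(8K)$. So \eqref{eq:pair} holds with $\alpha=s/q\le2s/\sqrt r$. Finally, $r+1\le4q^2\le q^4$ and $8K\le K^4$ give $s\le17\log K/\log(r+1)$.
\end{proof}

For unit vectors $x_1,\dots,x_K\in\RR^r$ with $K\le m$, we write
\[
g_k=(\ip{x_1}{x_k},\dots,\ip{x_K}{x_k},0,\dots,0)^\top\in\RR^m .
\]
These vectors span a space of dimension at most $r$.

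\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a=d/(\kappa(\kappa\wedge\log d))$. We show that $\cR$ is at least a constant times each of
\[
1\wedge\nu L,\qquad 1\wedge\eps^2,\qquad s:=1\wedge\tau\wedge a\eps^2 .
\]
Their sum is at least $\Phi(a)$. The first bound will not use the hypothesis on $T$.

\textbf{Step 1: the noise term.} Transposing if necessary, assume $m\ge n$ in this step. Suppose that $d\le K\le m$, and that $x_1,\dots,x_K\in\RR^d$ are unit vectors with
\begin{equation}\label{eq:step1}
|\ip{x_k}{x_l}|\le\tfrac12\quad(k\ne l),\qquad \|g_k\|_2^2\le65K/d .
\end{equation}
Choose $U=\hU$ with range containing all the $g_k$. Let $\gamma^2=\frac1{130}\big(\frac dK\wedge\nu\log K\big)$. The $Kd\ge4$ targets $\gamma g_ke_j^\top$, for $k\le K$ and $j\le d$, have norm at most $1$. Entry $(k,j)$ equals $\gamma$ in target $(k,j)$ and is at most $\gamma/2$ in every other target. By the symmetry of the Gram matrix, their average divergence to the zero matrix is
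\[
\frac{\gamma^2}{2\sigma^2Kd}\sum_{i\le K,\ j\le d}\bar n_{ij}\|g_i\|_2^2\le\frac{65\gamma^2N}{2\sigma^2d^2}=\frac{65\gamma^2}{2\nu}\le\frac14\log K .
\]
Lemma~\ref{lem:fano} gives $\cR\gtrsim\frac dK\wedge\nu\log K$.

If $L\le100\log d$, take $K=d$ and the standard basis. This yields $\cR\gtrsim1\wedge\nu L$.

Otherwise take $K=\lceil e^{L/20}\rceil$. Since $e^{L/20}>d^5\ge32$, we have $K>d$ and $16K\le e^{L/10}$. We use the three upper bounds on $L$ in turn.
\begin{itemize}
\item From $L\le\log(m+n)$ we get $K\le(m+n)/16\le m$.
\item From $L\le d$ we get $2\log(16K)/d\le1/5$, so Lemma~\ref{lem:frame} with $r=d$ provides \eqref{eq:step1}.
\item From $L\le\ell$ and $d\le e^L/2$ we get $d/\nu\ge e^L/2\ge K\log K$.
\end{itemize}
Hence $\cR\gtrsim\nu\log K\ge\nu L/20$.

\textbf{Step 2: an undetectable spike.} From now on $2d\le T\le(m\wedge n)/4$. Transposing if necessary, assume $T=T_r$. For $4\le K\le2T$, let $f=K^{-1/2}\mathbf 1_{\{K+1,\dots,2K\}}\in\RR^m$. Let $0<\gamma\le1$, and suppose that for one fixed $\hU$ all the vectors $f\pm\gamma e_k$, $k\le K$, are reachable. We claim that
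\begin{equation}\label{eq:claim}
\cR\gtrsim\gamma^2\qquad\text{if }\ K=2T\ \text{ or }\ \gamma^2\le\nu K\log K/d .
\end{equation}
If $K=2T$, at most half of the first $K$ rows are sampled. So one of them is omitted with probability at least $1/2$, and Lemma~\ref{lem:miss} applies. In the second case, pick $j\le d$ with $\sum_i\bar n_{ij}\le N/d$. The $K$ targets $2^{-1/2}(f+\gamma e_k)e_j^\top$ have norm at most $1$ and are pairwise $\gamma/\sqrt2$ apart. Their average divergence to $2^{-1/2}fe_j^\top$ is at most
\[
\frac{\gamma^2N}{4\sigma^2Kd}=\frac{\gamma^2d}{4\nu K}\le\frac14\log K,
\]
and Lemma~\ref{lem:fano} applies. This proves \eqref{eq:claim}.

We may assume $\eps>0$. Take $K=2T$, $\gamma=1\wedge\eps$, and any $\hU$ whose range contains $f$. Lemma~\ref{lem:rotate}(a) and \eqref{eq:claim} give $\cR\gtrsim1\wedge\eps^2$.

\textbf{Step 3: the number of hiding places.} Let $K_1$ be the least integer at least $2d$ with $\nu K_1\log K_1/d\ge s$, and let $K=K_1\wedge2T$. Then $2d\le K\le2T$. We show that
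\begin{equation}\label{eq:K}
K\le d^{4\kappa}\qquad\text{and}\qquad K\le27d/s .
\end{equation}
Since $\log(2d)>1$, we have $K_1\le2d+ds/\nu$. Also $s\le a\eps^2\le2d\eps^2$, so $K_1\le2d^2(d+\eps^2/\nu)$. Together with $K\le2T$, this gives $K\le2d^2d^\kappa\le d^{4\kappa}$.

If $s\le2d/T$, then $K\le2T\le4d/s$. Otherwise $s\le\tau$ implies $s\le2\sqrt{\nu\ell}$. Put $y=s^2/\nu$. Using $s\le1$ and $\log(1+y)\le y/8+5/4$,
\[
y\le4\ell=4\log(d+dy/s^2)\le4\log(d/s^2)+4\log(1+y)\le8\log(2d/s)+y/2+5 .
\]
As $\log(2d/s)>1$, it follows that $y\le26\log(2d/s)$. So $K'=\lceil26d/s\rceil$ satisfies $\nu K'\log K'/d\ge\nu y/s=s$. Therefore $K\le K_1\le K'\le27d/s$.

\textbf{Step 4: amplification.} Apply Lemma~\ref{lem:frame} with this $K$ and $r=d-1$. The vectors $g_1,\dots,g_K,f$ span at most $d$ dimensions, so we can choose $\hU$ whose range contains them all. Write $g_k=e_k+h_k$, where $h_k$ is supported on $[K]\setminus\{k\}$. By Lemma~\ref{lem:frame} and \eqref{eq:K},
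\[
\|h_k\|_2^2\le\frac{128K}d\lesssim\frac1s,\qquad
\|h_k\|_\infty^2\lesssim\frac{(\kappa\log d)\wedge\kappa^2}{d}=\frac1a\le\frac{\eps^2}s .
\]
Moreover $\|h_k\|_2\|f\|_\infty=\|h_k\|_2/\sqrt K\le\|h_k\|_\infty$. Let $\gamma^2=cs$ for a small enough absolute constant $c\le1$. By Lemma~\ref{lem:rotate}(b), all of $f\pm\gamma e_k$ are reachable. Either $K=2T$, or $K=K_1$ and $\gamma^2\le s\le\nu K\log K/d$. In both cases \eqref{eq:claim} gives $\cR\gtrsim s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exchange}}

The statement is invariant under invertible linear maps, so assume $\sum_ix_ix_i^\top=I_D$. The squared distances of the $x_i$ to any proper subspace then sum to at least $1$. Choose $D$ vectors greedily, each farthest from the span of its predecessors, and fill the rest of the list arbitrarily. This gives $\det W\ge m^{-D}$.

While replacing one index multiplies $\det W$ by more than $1+D/b$, make that replacement. We always have $\det W\le b^D$, because $\|x_i\|_2\le1$. So the process stops after $O(b\log(mb))$ replacements.

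At termination fix $i$, and let $g=x_i^\top W^{-1}x_i$. By the matrix determinant lemma, replacing $i_s$ by $i$ multiplies the determinant by
\[
(1+g)(1-x_{i_s}^\top W^{-1}x_{i_s})+(x_i^\top W^{-1}x_{i_s})^2\le1+D/b .
\]
Summing over $s$ gives $(1+g)(b-D)+g\le b+D$, that is, $g(b-D+1)\le2D$. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}

The first lemma separates the row and column errors.

\begin{lemma}[Factorized bias]\label{lem:bias}
Suppose $A\hU_S=\hU$ and $A'\hV_{S'}=\hV$. Suppose the rows of $A$ and $A'$ have $\ell_1$ norms at most $\lambda\ge1$ and $\lambda'\ge1$ respectively. Then the submatrix $Q[S,S']$ satisfies
\[
\|A\,Q[S,S']A'^\top-Q\|_{\max}\le\|Q\|_2\big(2\lambda\eps\|V\|_\ti+2\lambda'\eps\|U\|_\ti+4\lambda\lambda'\eps^2\big).
\]
\end{lemma}
\begin{proof}
Let $E=AU_S-U=A(U-\hU)_S-(U-\hU)$. Then $\|E\|_\ti\le(\lambda+1)\eps\le2\lambda\eps$. Likewise $E'=A'V_{S'}-V$ has $\|E'\|_\ti\le2\lambda'\eps$. Since $Q[S,S']=U_SMV_{S'}^\top$,
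\[
A\,Q[S,S']A'^\top-Q=EMV^\top+UME'^\top+EME'^\top .
\]
Apply $\|FMG^\top\|_{\max}\le\|F\|_\ti\|M\|_2\|G\|_\ti$ to each term.
\end{proof}

\begin{lemma}[Least squares on a fixed design]\label{lem:ls}
Suppose $W=\hU_S^\top\hU_S$ and $W'=\hV_{S'}^\top\hV_{S'}$ are invertible, with $\hat u_i^\top W^{-1}\hat u_i\le g$ and $\hat v_j^\top W'^{-1}\hat v_j\le g'$ for all $i,j$. Then least squares outputs
\[
\hat Q=A\,Q[S,S']A'^\top+AZA'^\top,
\]
where $A\hU_S=\hU$, $A'\hV_{S'}=\hV$, and the rows of $A$ and $A'$ have $\ell_1$ norms at most $\sqrt{|S|g}$ and $\sqrt{|S'|g'}$. For any fixed nonempty set $H$ of entries, with probability at least $1-\delta$,
\[
\max_{(i,j)\in H}(AZA'^\top)_{ij}^2\lesssim\sigma^2gg'\big((d\wedge\log(2|H|))+\log(1/\delta)\big).
\]
\end{lemma}
\begin{proof}
The normal equations give $\hat Q=AYA'^\top$ with $A=\hU W^{-1}\hU_S^\top$ and $A'=\hV W'^{-1}\hV_{S'}^\top$. Row $i$ of $A$ has squared Euclidean norm $\hat u_i^\top W^{-1}\hat u_i\le g$, and Cauchy--Schwarz bounds its $\ell_1$ norm. The same argument applies to $A'$.

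The matrices $\hU_SW^{-1/2}$ and $\hV_{S'}W'^{-1/2}$ have orthonormal columns. Hence
\begin{equation}\label{eq:noise}
AZA'^\top=\sigma\,\hU W^{-1/2}\,G\,W'^{-1/2}\hV^\top,
\end{equation}
where $G$ is a $d\times d$ matrix of independent standard Gaussians. Each entry of \eqref{eq:noise} is centered Gaussian with variance at most $\sigma^2gg'$, so a union bound gives the estimate with $\log(2|H|)$. Each entry is also at most $\sigma\sqrt{gg'}\|G\|_2$ in absolute value. The bound $\PP[\|G\|_2>2\sqrt d+t]\le e^{-t^2/2}$ from~\cite[Theorem II.13]{ds} then gives the estimate with $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $\theta_r=T_r/(T_r-d+1)\ge1$ and $\theta_c=T_c/(T_c-d+1)\ge1$, so $\theta=\theta_r\theta_c$. By Proposition~\ref{prop:exchange}, Lemma~\ref{lem:ls} applies with $g=2d\theta_r/T_r$ and $g'=2d\theta_c/T_c$. Taking $H=[m]\times[n]$ gives the noise term. Lemma~\ref{lem:bias} applies with $\lambda^2=2d\theta_r$ and $\lambda'^2=2d\theta_c$. Substituting $\|U\|_\ti^2=\mu_Ud/m$ and $\|V\|_\ti^2=\mu_Vd/n$ gives the source term.
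\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $\sum_{ij}\|\hat u_i\|_2^2\|\hat v_j\|_2^2=d^2$, we have $|H_t|\le d^2/t$. All feature rows have norm at most $1$, so for $(i,j)\notin H_t$,
\begin{equation}\label{eq:light}
|Q_{ij}|\le\|u_i\|_2\|v_j\|_2\le\|\hat u_i\|_2\|\hat v_j\|_2+2\eps\le\sqrt t+2\eps .
\end{equation}
The estimator $\hat Q=0$ has risk at most $1$. Hence, if some procedure has risk $O(x+y+y^2)$ with $x,y\ge0$, then $\cR\lesssim x+y$: use that procedure if $y\le1$, and $\hat Q=0$ otherwise.

\textbf{Trimmed least squares.} Outside $H_\nu$ the squared error is $O(\nu+\eps^2)$, by \eqref{eq:light}. On $H_\nu$, if it is nonempty, apply Lemmas~\ref{lem:bias} and~\ref{lem:ls} with $g=4d/T_r$, $g'=4d/T_c$ and $\lambda=\lambda'=2\sqrt d$. We have $2|H_\nu|\le(m+n)^2$ and $2|H_\nu|\le2d^2/\nu\le e^{2\ell}$. Integrating the tail bound, the risk is $O(\nu L+d\eps^2+d^2\eps^4)$. Therefore
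\begin{equation}\label{eq:u1}
\cR\lesssim\nu L+d\eps^2 .
\end{equation}

\textbf{Leverage averaging.} The budgets are respected because $\sum_i\|\hat u_i\|_2^2=\sum_j\|\hat v_j\|_2^2=d$. Outside $H_\tau$ the squared error is $O(\tau+\eps^2)$, by \eqref{eq:light}. If $(i,j)\in H_\tau$, then $\|\hat u_i\|_2^2$ and $\|\hat v_j\|_2^2$ are both at least $\tau\ge d/T$. Each floor therefore loses at most a factor $2$, and the entry is observed at least $N\tau/(4d^2)$ times. The error of its mean is centered Gaussian with variance at most $4\nu/\tau$. Since $\tau\ge\sqrt\nu/2$,
\[
2|H_\tau|\le4d^2/\sqrt\nu\le2d^2(1+1/\nu)\le e^{3\ell}.
\]
The expected maximum squared error on $H_\tau$ is thus $O(\nu\ell/\tau)$. As $\nu\ell\le\tau^2$,
\begin{equation}\label{eq:u2}
\cR\lesssim\tau+\eps^2 .
\end{equation}

\textbf{Lifted interpolation.} Let $\kappa\ge4$, so that $1\le k\le d$. The tensors $\hat u_i^{\otimes k}$ are symmetric, so their span has dimension
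\[
D\le\binom{d+k-1}{k}\le d^k\wedge(2ed/k)^k .
\]
Apply Proposition~\ref{prop:exchange} in this span with $b=2D$. As in Lemma~\ref{lem:ls}, each $\hat u_i^{\otimes k}$ is a combination of the tensors indexed by $S_0$, with coefficients of squared Euclidean norm at most $2$. Their $\ell_1$ norm is therefore at most $2\sqrt D$. Pairing with $w^{\otimes k}$ and taking $k$th roots shows that, for every $w\in\RR^d$,
\[
|\ip{\hat u_i}w|\le\lambda\max_{l\in S_0}|\ip{\hat u_l}w|,\qquad \lambda:=2\sqrt{2ed/k}\ge(2\sqrt D)^{1/k}.
\]
By the separating hyperplane theorem, $\hat u_i\in\lambda\,\mathrm{conv}\{\pm\hat u_l:l\in S_0\}$. So $A$ exists, and its rows have $\ell_1$ norm at most $\lambda$. The same holds for $A'$. By Lemma~\ref{lem:bias}, the squared bias is $O(\lambda^2\eps^2+\lambda^4\eps^4)$, where $\lambda^2\lesssim1+d/\kappa$.

We have $|S_0|\le2d^k\le d^\kappa\le T$. So $S_0$ is repeated at least $T_r/(4d^k)$ times, and likewise $S_0'$ at least $T_c/(4d^k)$ times. The noise $\bar Z$ in $\bar Y$ has at most $4d^{2k}$ entries, each of variance at most $16d^{2k}\sigma^2/N=16d^{2k-2}\nu$. Using $\lambda^4\lesssim d^2$,
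\[
\EE\|A\bar ZA'^\top\|_{\max}^2\le\lambda^4\,\EE\|\bar Z\|_F^2\lesssim d^{4k}\nu\le d^\kappa\nu\le2\eps^2 .
\]
The last step uses $d^\kappa\le d+\eps^2/\nu$ and $d\le d^\kappa/2$. Therefore
\begin{equation}\label{eq:u3}
\cR\lesssim\eps^2+d\eps^2/\kappa\qquad(\kappa\ge4).
\end{equation}

By \eqref{eq:u1} for $\kappa<4$ and \eqref{eq:u3} for $\kappa\ge4$, we always have $\cR\lesssim\nu L+\eps^2+d\eps^2/\kappa$. Taking the minimum with \eqref{eq:u2} and with $\cR\le1$ gives $\cR\lesssim\Phi(d/\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:passive}}\label{app:passive}

We use the matrix Chernoff bound~\cite[Theorem 1.1]{tropp} in the following form. Suppose independent positive semidefinite $d\times d$ matrices have norms at most $\beta$, and their sum $W$ has mean $pI_d$. Then $\PP[\lambda_{\min}(W)\le p/2]\le de^{-p/(8\beta)}$.

With $\beta=\mu_{\hU}d/m$, this gives $W=\hU_S^\top\hU_S\succeq(p_r/2)I_d$ except with probability $\delta/8$. The scalar Chernoff bound gives $|S|\le2p_rm$ except with probability $e^{-p_rm/3}\le\delta/8$. The analogous statements hold for the columns. Condition on masks that satisfy all four. Then Lemmas~\ref{lem:bias} and~\ref{lem:ls} apply with
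\[
g=\frac{2\mu_{\hU}d}{p_rm},\qquad g'=\frac{2\mu_{\hV}d}{p_cn},\qquad\lambda^2=4\mu_{\hU}d,\qquad\lambda'^2=4\mu_{\hV}d,
\]
with $H=[m]\times[n]$ and failure probability $\delta/2$. Substituting $\|U\|_\ti^2\le2\mu_{\hU}d/m+2\eps^2$ and $\|V\|_\ti^2\le2\mu_{\hV}d/n+2\eps^2$ proves the theorem.

If $\eps=0$ there is no bias. For the same masks, \eqref{eq:noise} gives
\[
\EE\big[\|\hat Q-Q\|_F^2\mid S,S'\big]=\sigma^2\tr(W^{-1})\tr(W'^{-1})\le\frac{4\sigma^2d^2}{p_rp_c}.
\]
Dividing by $mn$ gives the mean squared error bound stated after Proposition~\ref{prop:passive}. \qed

\subsection{Proof of Proposition~\ref{prop:passive}}

Let $b=\lceil m/(\mu d)\rceil$, so that $b\le2m/(\mu d)\le m/d$. Let the columns of $U$ be the normalized indicators of $d$ disjoint sets of $b$ rows. Then $\mu_U=m/(bd)\le\mu$. Define $b'$ and $V$ from $n$ and $\mu'$ in the same way. Put $\gamma^2=\sigma^2\log d/(p_rp_cbb')$ and
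\[
Q^0=2\gamma\sqrt{bb'}\,UV^\top,\qquad Q^{kl}=\gamma\sqrt{bb'}\,U(2I_d+e_ke_l^\top)V^\top\quad(k,l\le d).
\]
Each $Q^{kl}$ has rank $d$, and is obtained from $Q^0$ by adding $\gamma$ on one $b\times b'$ block. The blocks are disjoint, so these $d^2$ targets are pairwise $\gamma$ apart. Since $\bar n_{ij}=p_rp_c$, we have $\mathrm{KL}(Q^{kl},Q^0)=\frac14\log(d^2)$. By Lemma~\ref{lem:fano}, under some target the squared error is at least $\gamma^2/4$ with probability at least $1/4$. The bound $bb'\le4mn/(\mu\mu'd^2)$ completes the proof. \qed

\end{document}
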